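# A Sharp Efficiency Threshold for Causal Small Area Estimation without an Area Assignment Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates recorded only in a survey make it possible to pool outcomes across areas when estimating area-specific treatment effects. The available efficiency theory for this design keeps the number of areas fixed, and requires the outcome regressions and the area assignment probability to be estimated faster than $n^{-1/4}$. We let the number of areas $J$ grow and place no model or smoothness condition on area assignment. Suppose that the conditional treatment effect has Hölder smoothness $\beta$ in $d$ continuous covariates, with $s=\beta/d<1/2$. Under overlap conditions and a rate condition on the adjustment for confounding, we prove that the efficiency bound is attainable on average over the areas if and only if
$$
J/n^{\kappa(s)}\to\infty,\qquad \kappa(s)=\max\Big\{\frac12-s,\ \frac{1-4s}{1-2s}\Big\}.
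$$
For $s\ge(\sqrt2-1)/2$, this threshold is the square root of the one for a single prespecified area. It is attained by a composite estimator that learns, from the covariates alone, the directions in which the vector of synthetic estimates can be biased. Below the threshold there is a submodel on which the direct estimator is asymptotically minimax, with the exact constant, although its efficiency relative to the bound tends to zero. We also give variance estimators and confidence intervals.

*Key words and phrases:* Area ignorability; Composite estimator; Minimax lower bound; Semiparametric efficiency; Small area estimation; Spectral method

## 1 Introduction

National surveys are routinely used to report on domains that each contain a small fraction of the respondents. Small area estimation (SAE) compensates for the shortage of local observations by using data from other domains (Rao and Molina, 2015). When the quantity of interest is a treatment effect, this is usually done through mixed models (Ranjbar et al., 2023). For example, Li et al. (2026) prove asymptotic optimality of an empirical best predictor in a normal linear mixed model with many areas.

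Ito and Sugasawa (2026) give a semiparametric alternative, building on Kuriwaki and Yamauchi (2021). They assume that area membership is ignorable given census covariates and survey-only covariates, construct a doubly robust estimator, and study its efficiency. Robertson et al. (2021) develop a parallel theory for multicenter trials. Both analyses treat the number of areas as fixed. The efficiency result of Ito and Sugasawa also requires the rate $o_p(n^{-1/4})$ for the outcome regressions, the propensity score and the area assignment probability. Over Hölder classes, this rate needs smoothness $\beta>d/2$. The requirement on area assignment is especially demanding, since a small area supplies few observations on its own covariate distribution. Those authors name the area assignment model with many areas as a problem for future work.

In this paper, we remove the area assignment model and determine exactly when efficient estimation remains possible. Any positive smoothness of the conditional treatment effect is enough, provided that the number of areas exceeds an explicit power of $n$. That power cannot be lowered, and the necessary and sufficient conditions match without logarithmic factors. For instance, with $J\asymp\sqrt n$ areas, efficiency on average requires exactly $\beta>d/6$, whereas efficiency in a prespecified area requires $\beta>d/4$. The estimator also uses the census distribution of the covariates, which lowers the attainable variance.

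The gain comes from treating the areas jointly. The biases of the $J$ synthetic estimates are integrals of one common regression error. Under overlap, their vector is close to a subspace of dimension $o(J)$. This subspace can be learned from pairs of respondents with similar covariates, even at resolutions where almost every covariate cell is empty. We use direct estimates within the subspace and synthetic estimates outside it.

Several ingredients come from earlier work. The regression step is an undersmoothed DR-learner (Kennedy, 2023) with separate training folds (Newey and Robins, 2018). For a single target population, matching and undersmoothing are known to avoid estimating a density ratio (Abadie and Imbens, 2006; Holzmann and Meister, 2024; Viel, 2026). Our upper bound for a single area is of that type and serves as a benchmark. Recovering one side of a very unbalanced matrix from its Gram matrix is familiar from bipartite block models (Florescu and Perkins, 2016; Cai et al., 2021). Our analysis of this step adapts the counting arguments of Feige and Ofek (2005) and the use of Grothendieck's inequality by Guédon and Vershynin (2016). The lower bounds use randomly signed perturbations as in Robins et al. (2009). Kramer et al. (2026) also study many causal parameters under an average loss, but assume sparsity. To our knowledge, the spectral bias correction and the resulting threshold are new.

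Section 2 gives the setting, the efficiency bound and the main theorem. Section 3 constructs the estimator and treats inference, and Section 4 discusses limitations. The proofs are in the Supplementary Material.

## 2 Identification and Efficiency for Area-specific Treatment Effects

### 2.1 Settings and estimand

Each individual has an area label $A\in\{1,\dots,J\}$, a binary treatment $T$, potential outcomes $Y(0),Y(1)$, and outcome $Y=Y(T)$. The targets are
$$
\tau_j=\mathbb E[Y(1)-Y(0)\mid A=j],\qquad j=1,\dots,J.
$$
Write $W=(X,Z)$, where $X$ is recorded in the census and $Z$ only in the survey. We take $W\in\mathcal L\times[0,1]^d$, where the fixed finite set $\mathcal L$ lists the values of any categorical covariates. At least one continuous coordinate belongs to $Z$.

Densities, integrals, volumes $|Q|$ and function norms refer to the uniform probability measure on this space. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or operator norm, as appropriate.

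### 2.2 Sampled data

Let $S$ indicate inclusion in the survey. We condition on the area sample sizes $n_j$, and put $n=\sum_jn_j$ and $\nu=n/J$. Respondents are independent, and those in area $j$ follow the law of $(Y,T,W)$ given $A=j$ and $S=1$. The law and the number of areas may change with $n$.

The population distribution of $X$ in each area is known, as are the design weights
$$
w_j(X)=\frac{\mathbb P(S=1\mid A=j)}{\mathbb P(S=1\mid X,A=j)}.
$$
Let $p_j$ and $q_j$ be the unknown densities of $W$ in the population and in the sample of area $j$. The pooled sample density is $q=\sum_jn_jq_j/n$, and the area assignment probability is $\pi_A(j\mid W)=n_jq_j(W)/\{nq(W)\}$. Finally, define
$$
e(W)=\mathbb P(T=1\mid W,S=1),\qquad m_t(W)=\mathbb E[Y\mid W,T=t,S=1],\qquad \Delta=m_1-m_0.
$$

### 2.3 Assumptions and the efficiency bound

Fix $\beta>0$ and a known constant $B\ge2$, and put $s=\beta/d$.

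- **(A1)** (Sampling ignorability) $(Y(1),Y(0),T,Z)\perp S\mid X,A$.
- **(A2)** (Unconfoundedness) $(Y(1),Y(0))\perp T\mid W,S=1$.
- **(A3)** (Overlap) For all $j$, $\nu/B\le n_j\le B\nu$, $w_j\le B$ and $q_j\le B$. Also $q\ge1/B$ and $1/B\le e\le1-1/B$.
- **(A4)** (Area ignorability) $(Y(1),Y(0),T)\perp A\mid W,S=1$.
- **(A5)** (Outcome regularity) $|m_t|\le B$ and $\operatorname{Var}(Y\mid W,T,S=1)\le B$. On each copy of $[0,1]^d$, the $\beta$-Hölder norm of $\Delta$, including its supremum norm, is at most $B$.

Assumptions (A1), (A2) and (A4) are those of Ito and Sugasawa (2026). Their overlap condition bounds $\pi_A$ away from zero, which bounds $J$. Assumption (A3) uses density bounds instead. It allows each $q_j$ to be discontinuous everywhere, or to vanish on part of the covariate space. Constants $c,C>0$ depend only on $B,\beta,d,|\mathcal L|$ and the polynomial degree used in Section 3.

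Put $\mu_j(X)=\mathbb E[\Delta(W)\mid X,A=j]$ and
$$
\varepsilon=\frac{T\{Y-m_1(W)\}}{e(W)}-\frac{(1-T)\{Y-m_0(W)\}}{1-e(W)},\qquad \sigma^2(W)=\mathbb E[\varepsilon^2\mid W,S=1].
$$
The following calculation is of the kind introduced by Hahn (1998).

**Proposition 1.** *Under (A1)–(A5), $\tau_j=\int\Delta p_j$. When the laws of $Z$ given $(X,A)$ and of $(Y,T)$ given $W$ are locally unrestricted, the efficient influence statistic for $\tau_j$ is*
$$
\frac1{n_j}\sum_{i:A_i=j}w_j(X_i)\{\Delta(W_i)-\mu_j(X_i)\}+\frac1n\sum_{i=1}^n\frac{p_j(W_i)}{q(W_i)}\varepsilon_i. \tag{1}
$$
*Its variance, the efficiency bound, is*
$$
\frac{V_j^*}{n_j}+\frac1n\int\frac{p_j^2\sigma^2}{q}=\frac{V_j^*+O(1/J)}{n_j},\qquad V_j^*=\int w_j(\Delta-\mu_j)^2p_j.
$$

The influence function derived in the proof of Theorem 2 of Ito and Sugasawa (2026) corresponds to (1) with $\tau_j$ in place of $\mu_j$. Its variance is larger by $n_j^{-1}\int w_j(\mu_j-\tau_j)^2p_j$, because it leaves the census distribution of $X$ unused.

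We treat both versions together. Partition the range of $X$ into $K$ census cells, and let $g_j(X)$ be the population mean of $\Delta(W)$ in area $j$ over the cell containing $X$. Define the oracle statistic and its scaled variance by
$$
\tau_j^\circ=\tau_j+\frac1{n_j}\sum_{i:A_i=j}w_j(X_i)\{\Delta(W_i)-g_j(X_i)\},\qquad V_j=V_j^*+\int w_j(\mu_j-g_j)^2p_j. \tag{2}
$$
The choice $K=1$ gives the leading term for Ito and Sugasawa's influence function. If $X$ is categorical and the cells are its values, then $V_j=V_j^*$. For continuous $X$, we have $V_j-V_j^*\to0$ when the $\mu_j$ are equicontinuous and the cell diameters tend to zero.

As $J\to\infty$, the second sum in (1) is negligible. Attaining the bound then amounts to reproducing $\tau_j^\circ$. We call $\widehat\tau$ *efficient on average* if
$$
\mathcal R(\widehat\tau)=\frac1J\sum_{j=1}^Jn_j\,\mathbb E(\widehat\tau_j-\tau_j^\circ)^2\longrightarrow0.
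$$
By the Cauchy–Schwarz inequality, this implies $J^{-1}\sum_j|n_j\mathbb E(\widehat\tau_j-\tau_j)^2-V_j|\to0$.

### 2.4 The efficiency threshold

To adjust for confounding we use arbitrary pilot estimators, fitted on one fifth of the sample and truncated so that $|\widehat m_t|\le B$ and $1/B\le\widehat e\le1-1/B$. Their error enters only through
$$
\gamma_n^2=\mathbb E\big[\|\widehat e-e\|^2\big(\|\widehat m_0-m_0\|^2+\|\widehat m_1-m_1\|^2\big)\big].
$$

For the converse we use a favorable submodel $\mathcal P_n^0$. It consists of the laws satisfying (A1)–(A5) for which $w_j=1$, $X$ is uniform in every area, $1/2\le q_j\le3/2$, $e=1/2$, $\|\Delta\|_\infty\le n^{-s}$, and
$$
Y\mid W,T\ \sim\ N\big((T-\tfrac12)\Delta(W),\,1\big).
$$
On this submodel $V_j\le4n^{-2s}\to0$. The direct estimator $n_j^{-1}\sum_{i:A_i=j}4(T_i-\frac12)Y_i$ is unbiased with variance $\{4+o(1)\}/n_j$. Denote the minimax risk by
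$$
\mathcal M_n=\inf_{\widetilde\tau}\sup_{\mathcal P_n^0}\frac1J\sum_{j=1}^Jn_j\mathbb E(\widetilde\tau_j-\tau_j)^2.
$$

Let $s_*=(\sqrt2-1)/2$, and define $J^*=n^{\kappa(s)}$, where
$$
\kappa(s)=\begin{cases}(1-4s)/(1-2s),&0<s\le s_*,\\ 1/2-s,&s_*\le s\le1/2,\\ 0,&s\ge1/2.\end{cases}
$$
The following theorem is the main result.

**Theorem 1.** *Let $J\to\infty$ and $K/\nu\to0$.*

*(i) If $J/J^*\to\infty$, the estimator of Algorithm 1 with $\eta=(J^*/J)^{1/(4+4s)}$ satisfies $\mathcal R(\widehat\tau)\to0$. The convergence is uniform over any class of laws satisfying (A1)–(A5) on which $\nu\gamma_n^2\to0$ uniformly.*

*(ii) If $J/J^*$ is bounded, then $\liminf\mathcal M_n>0$. Hence no estimator is efficient on average uniformly over $\mathcal P_n^0$.*

*(iii) If $J/J^*\to0$, then $\mathcal M_n\to4$. Hence the direct estimator is asymptotically minimax over $\mathcal P_n^0$.*

The condition $\nu\gamma_n^2\to0$ in part (i) is weaker, by a factor $J$, than the usual product condition $n\gamma_n^2\to0$. It holds for any outcome pilots if $e$ is known or is estimated with mean squared error $O(1/n)$.

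It also holds if $\mathbb E\|\widehat e-e\|^2=O(n^{-1/2})$ and the $m_t$ are estimated at the usual $\beta$-Hölder rate $\mathbb E\|\widehat m_t-m_t\|^2=O(n^{-2s/(1+2s)})$ (Stone, 1982). Indeed, fitting these pilots on separate subsamples gives
$$
\nu\gamma_n^2\le Cn^{1/2-2s/(1+2s)}/J\le CJ^*/J.
$$
Thus, of the three $n^{-1/4}$ rate conditions of Ito and Sugasawa (2026), the one on the propensity score is the only one needed in this case.

The next theorem shows that the threshold cannot be reached by an analysis that treats one area at a time.

**Theorem 2.** *Let $J\to\infty$ and $K/\nu\to0$. If $J/n^{1-2s}\to\infty$, there is an estimator with $\max_jn_j\mathbb E(\widehat\tau_j-\tau_j^\circ)^2\to0$, uniformly over the classes in Theorem 1(i). If $J/n^{1-2s}$ is bounded, then*
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\tau_1}\sup_{\mathcal P_n^0}n_1\mathbb E(\widetilde\tau_1-\tau_1)^2>0.
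$$

Table 1 compares the two thresholds.

*Table 1. Order that the number of areas must exceed for efficient estimation.*

| $s=\beta/d$ | $1/10$ | $1/6$ | $1/4$ | $1/3$ |
|---|---|---|---|---|
| Prespecified area (Theorem 2) | $n^{4/5}$ | $n^{2/3}$ | $n^{1/2}$ | $n^{1/3}$ |
| Average over areas (Theorem 1) | $n^{3/4}$ | $n^{1/2}$ | $n^{1/4}$ | $n^{1/6}$ |

The two branches of $\kappa$ correspond to the two constructions in the lower bound. In the first, a regression error of size $n^{-s}$ is spread over $J$ unrelated directions, leaving a bias of size $n^{-s}J^{-1/2}$ in every area. In the second, the error has a single direction but oscillates across $n\nu$ cells. Each area then has only a bounded expected number of respondents who share a cell with anyone, and a bias of size $(n\nu)^{-s}$ remains. Comparing these biases with $\nu^{-1/2}$ gives the threshold.

## 3 Spectral Composite Estimation and Inference

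Assume $n_j\ge5$. Split each area into five folds whose sizes differ by at most one, so that each has at least $n_j/10$ units. Let $\mathbb A_{jk}$ denote the average over fold $k$ of area $j$, and let $\mathcal I_k$ be fold $k$ pooled over areas.

### 3.1 Estimation of nuisance functions

At level $\ell\ge0$, divide the covariate space into $M_\ell=|\mathcal L|2^{d\ell}$ dyadic cubes. Fix a polynomial degree of at least $\lceil\beta\rceil-1$. Let the vector $\psi_Q$ be an orthonormal basis of such polynomials on the cube $Q$, extended by zero. Then $\|\psi_Q(v)\|^2\le C/|Q|$.

Let $\Pi_\ell$ be the orthogonal projection onto the piecewise polynomials of level $\ell$. Its kernel is $\mathcal K_\ell(v,v')=\sum_Q\psi_Q(v)^\top\psi_Q(v')$. For a tuning constant $\eta\in[1/n,1]$, let $\ell_0\le\ell_1\le\ell_2$ be the first levels at which $M_\ell$ is at least $\eta n$, $n$ and $n\nu$, respectively.

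Fit the pilots on $\mathcal I_1$ and form the pseudo-outcome
$$
U=\widehat m_1(W)-\widehat m_0(W)+\frac{T\{Y-\widehat m_1(W)\}}{\widehat e(W)}-\frac{(1-T)\{Y-\widehat m_0(W)\}}{1-\widehat e(W)}.
$$
Call a cube $Q$ *usable* if all eigenvalues of
$$
\widehat\Sigma_Q=n^{-1}\sum_{i\in\mathcal I_2}\psi_Q(W_i)\psi_Q(W_i)^\top
$$
are at least $1/(20B)$. For a point $v$, let $Q(v)$ be the smallest usable cube of level at most $\ell_0$ that contains it. The least squares fit on that cube is
$$
\widehat\Delta(v)=\sum_{i\in\mathcal I_2}L_i(v)U_i,\qquad L_i(v)=n^{-1}\psi_{Q(v)}(v)^\top\widehat\Sigma_{Q(v)}^{-1}\psi_{Q(v)}(W_i). \tag{3}
$$
If there is no such cube, set $L_i(v)=0$.

On a census cell $\mathcal X$ with positive population share, let $\widehat g_j$ equal $\mathbb A_{j2}[w_jU\mathbf 1\{X\in\mathcal X\}]/\mathbb P(X\in\mathcal X\mid A=j)$, truncated to $[-B,B]$.

### 3.2 Auxiliary matrices

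For $\ell_1\le\ell\le\ell_2$, we estimate the $J\times J$ matrix
$$
G_\ell=\Big(\int\Pi_\ell p_j\,\Pi_\ell p_k\Big)_{j,k},
$$
which measures the similarity of the areas at level $\ell$. Put
$$
\zeta_\ell=(M_\ell/M_{\ell_2})^{1/2},\qquad \lambda_\ell=2+2\log(1/\zeta_\ell).
$$
For $i\in\mathcal I_3$, let $\chi_i$ indicate that the level-$\ell$ cube containing $W_i$ has at most $\lambda_\ell$ points of $\mathcal I_3$. Define
$$
\widehat p_j(v)=\mathbb A_{j3}[\chi\,w_j\,\mathcal K_\ell(W,v)],\qquad (\widehat G_\ell)_{jk}=\mathbb A_{k4}[w_k\,\widehat p_j(W)].
$$
Thus $\widehat G_\ell$ is a weighted count of pairs of respondents who share a cube. The functions $\widehat p_j$ are not required to be consistent.

To control the sparse counts, define the matrix norm
$$
\|N\|_{(\ell)}=\max\sum_{j,k}N_{jk}\langle x_j,y_k\rangle.
$$
The maximum is over $x_j,y_k\in\mathbb R^{2J}$ with $\sum_j\|x_j\|^2\le1$, $\sum_k\|y_k\|^2\le1$, and each $\|x_j\|^2,\|y_k\|^2\le1/(J\zeta_\ell^2)$. Let $B_1=B^3\sup_v\int|\mathcal K_\ell(v,\cdot)|$, which does not depend on $\ell$. Choose, measurably,
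$$
\widetilde G_\ell\in\operatorname*{argmin}\big\{\|\widehat G_\ell-\Gamma\|_{(\ell)}:\ \max_{j,k}|\Gamma_{jk}|\le B_1\big\}. \tag{4}
$$
This is a convex problem, and the norm is the value of a semidefinite program.

### 3.3 Estimation of the average treatment effects

Let $H$ be the orthogonal projection onto the joint span of the
$$
r_\ell=\big\lfloor\eta J/(\ell-\ell_1+1)^2\big\rfloor
$$
leading right singular vectors of each $\widetilde G_\ell$, $\ell_1\le\ell\le\ell_2$. Its rank is at most $2\eta J$. The synthetic estimates and the direct estimates of their errors are
$$
\widehat\tau_j^{\rm syn}=\int\widehat g_jp_j+\mathbb A_{j5}[w_j(\widehat\Delta-\widehat g_j)],\qquad D_j=\mathbb A_{j5}[w_j(U-\widehat\Delta)].
$$
The integral is computed from the census cell shares. The composite estimator is
$$
\widehat\tau^{\rm syn}+HD. \tag{5}
$$

**Algorithm 1** (Spectral composite estimator).

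1. Fit $\widehat m_0,\widehat m_1,\widehat e$ on fold 1.
2. Compute $\widehat\Delta$ and the $\widehat g_j$ on fold 2.
3. Compute (4) and $H$ from the covariates in folds 3 and 4.
4. Evaluate (5) on fold 5.
5. Repeat for the five cyclic shifts of the folds. Let $\widehat\tau_j$ be the average of the five results, weighted by the sizes of the evaluation folds in area $j$.

### 3.4 Asymptotic properties and variance estimation

The positive parts of Theorems 1 and 2 follow from a finite-sample bound.

**Theorem 3.** *Assume (A1)–(A5) and $n_j\ge5$, and let $s_0=\min(s,s_*)$. For every $J$ and every $\eta\in[1/n,1]$,*
$$
\mathcal R(\widehat\tau)\le C\Big\{\eta+\frac1J+\frac K\nu+\nu\gamma_n^2+\eta^{-1-2s}\Big(\frac{n^{1-2s}}{J^2}+\frac{\nu^{1-2s_0}}{n^{2s}}\Big)\Big\}. \tag{6}
$$
*If $H$ is replaced by zero, then*
$$
\max_jn_j\mathbb E(\widehat\tau_j-\tau_j^\circ)^2\le C\Big\{\eta+\frac1J+\frac K\nu+\nu\gamma_n^2+\frac{\nu}{(\eta n)^{2s}}\Big\}. \tag{7}
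$$

Take polynomial degree $d$ and $\eta=(\log n)^{-2}$, choices that do not depend on $\beta$. The conclusion of Theorem 1(i) then holds whenever $J/\{J^*(\log n)^8\}\to\infty$; see Section S3.

Dividing (6) by $\nu$ shows that this estimator is also doubly robust. If $K/\nu\to0$, its average mean squared error tends to zero when either $\widehat e$ or $(\widehat m_0,\widehat m_1)$ is $L^2$-consistent. This holds for any $J$. In Theorem 1 of Ito and Sugasawa (2026), the propensity branch additionally requires a correct area assignment model.

For inference, put $\widehat V_j=\mathbb A_{j5}[w_j^2(\widehat\Delta-\widehat g_j)^2]$, computed from any one of the five shifts. Let $z_{\alpha/2}$ be the upper $\alpha/2$ standard normal quantile.

**Corollary 1.** *Under the conditions of Theorem 1(i), $\max_j\mathbb E|\widehat V_j-V_j|\to0$. If $\min_jV_j$ is bounded away from zero, then*
$$
\frac1J\sum_{j=1}^J\Big|\mathbb P\Big(|\widehat\tau_j-\tau_j|\le z_{\alpha/2}\sqrt{\widehat V_j/n_j}\Big)-(1-\alpha)\Big|\to0.
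$$

Finally, the estimator covers a fixed number of areas when $\beta>d/2$, again without an estimate of $\pi_A$. Results of this kind are familiar for undersmoothed regression (Newey and Robins, 2018). We record it to connect the two regimes.

**Proposition 2.** *Let $J$, the census cells and the within-area laws be fixed, and assume (A1)–(A5) with $s>1/2$. Suppose that all pilots are $L^2$-consistent and $n\gamma_n^2\to0$. With $\eta=(\log n)^{-2}$,*
$$
\widehat\tau_j=\tau_j^\circ+\frac1n\sum_{i=1}^n\frac{p_j(W_i)}{q(W_i)}\varepsilon_i+o_p(n^{-1/2}).
$$

## 4 Concluding Remarks

A large number of areas makes area assignment hard to model, but it also makes such a model unnecessary. Above the threshold $n^{\kappa(s)}$, spending a vanishing fraction of the $J$ degrees of freedom on bias correction gives efficient estimation. Below it, no method improves on direct estimation uniformly over a simple randomized submodel.

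The results are theoretical, and we have not examined numerical performance. They assume comparable area sample sizes, bounded covariate densities and known design weights. Corollary 1 gives nominal coverage in all but a vanishing fraction of areas, and is not a simultaneous coverage statement. The threshold under additional smoothness of the area densities, or under a propensity score too rough for $\nu\gamma_n^2\to0$, remains to be determined.

---

# Supplementary Material

## S1 Proof of Proposition 1

By (A1) and Bayes' rule, $p_j=w_jq_j$, so $p_j\le B^2$. Applying (A1), (A4) and (A2) in turn gives $\mathbb E[Y(1)-Y(0)\mid W,A=j]=\Delta(W)$. Hence $\tau_j=\int\Delta p_j$.

The sample law of $X$ in each area is known. By (A4), the law of $(Y,T)$ given $W$ is common to all areas. The scores of the full sample therefore have the form
$$
\sum_i\{a_{A_i}(W_i)+a'(Y_i,T_i,W_i)\},\qquad \mathbb E[a_k\mid X,A=k]=0,\quad \mathbb E[a'\mid W]=0.
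$$
Along such a score, the derivative of $\Delta(W)$ is $\mathbb E[\varepsilon a'\mid W]$. The derivative of $\tau_j$ is thus
$$
\int(\Delta-\mu_j)a_jp_j+\int\mathbb E[\varepsilon a'\mid W]\,p_j.
$$
This equals the covariance of the score with (1). Statistic (1) itself has the form of a score, so it is the efficient influence statistic. Its two sums are uncorrelated, which gives the variance. Finally, $p_j^2\sigma^2/q\le C$ and $n_j/n\le B/J$. ∎

## S2 Proof of Theorem 3

We analyze one of the five shifts. Given fold 1, a unit outside that fold satisfies $\mathbb E[U^2\mid W,A]\le C$ and $\mathbb E[U\mid W,A]=\Delta(W)+b(W)$, where
$$
b=(\widehat e-e)\Big\{\frac{\widehat m_1-m_1}{\widehat e}+\frac{\widehat m_0-m_0}{1-\widehat e}\Big\}.
$$
Since $b$ is bounded, the Cauchy–Schwarz inequality gives
$$
\mathbb E\|b\|_1^2\le C\gamma_n^2,\qquad \mathbb E\|b\|^2\le C\gamma_n\le C(\nu\gamma_n^2+\nu^{-1}). \tag{S1}
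$$
By (A5), $\Delta$ is uniformly within $C|Q|^s$ of a polynomial on each cube $Q$. In particular, $\|\Delta-\Pi_\ell\Delta\|\le CM_\ell^{-s}$.

### The regression step

Write $f=\Delta-\widehat\Delta=f_0-f_1$, where
$$
f_0=\Delta-\sum_{i\in\mathcal I_2}L_i\Delta(W_i),\qquad f_1=\sum_{i\in\mathcal I_2}L_i\{U_i-\Delta(W_i)\}.
$$

**Lemma S1.** *For every $j$,*
$$
\mathbb E\|f_0\|^2\le C(\eta n)^{-2s},\qquad \mathbb E\|f_1\|^2\le C(\eta+\gamma_n),
$$
$$
\mathbb E\Big(\int f_1p_j\Big)^2\le C(n^{-1}+\gamma_n^2),\qquad \mathbb E\int(\widehat g_j-g_j)^2p_j\le C(K/\nu+\gamma_n).
$$

*Proof.* We use the matrix Chernoff inequality (Tropp, 2012). Suppose independent positive semidefinite $m\times m$ matrices have norms at most $R$, and their expected sum has smallest eigenvalue at least $\mu$. Then their sum has smallest eigenvalue below $(1-x)\mu$ with probability at most $m\exp\{-x^2\mu/(2R)\}$, for $0<x<1$.

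The summands of $\widehat\Sigma_Q$ have norms at most $C/(n|Q|)$, and $\mathbb E\widehat\Sigma_Q\succeq I/(10B)$. Deleting two summands changes the expectation by at most $2B/n$ in norm. Consequently
$$
\mathbb P(Q\text{ is not usable}\mid W_i,W_{i'})\le C\exp(-cn|Q|) \tag{S2}
$$
for any $i,i'$, where small values of $n$ are absorbed into $C$.

The definition of a usable cube gives
$$
|L_i(v)|\le\frac{C\mathbf 1\{W_i\in Q(v)\}}{n|Q(v)|},\qquad
\sum_iL_i(v)^2=\frac{\psi_{Q(v)}(v)^\top\widehat\Sigma_{Q(v)}^{-1}\psi_{Q(v)}(v)}{n}\le\frac C{n|Q(v)|}\le C\eta. \tag{S3}
$$
Let $\Lambda_i$ count the distinct cubes of the form $Q(v)$ that contain $W_i$. Such a cube of level $\ell<\ell_0$ has an unusable child. Also $n/M_\ell\ge c2^{d(\ell_0-\ell)}$. Thus (S2), (S3) and Minkowski's inequality, applied to the sum over levels, give
$$
\|L_i\|_1\le C\Lambda_i/n,\qquad \mathbb E[\Lambda_i^4\mid W_i,W_{i'}]\le C. \tag{S4}
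$$

*The term $f_0$.* Least squares reproduces polynomials. On the event $Q(v)=Q$, (S3) therefore yields
$$
|f_0(v)|\le C|Q|^s\{1+N_Q/(n|Q|)\},
$$
where $N_Q$ counts the points of fold 2 in $Q$. The factor in braces has bounded fourth moment because $n|Q|\ge c$. If no usable cube exists, then $|f_0(v)|\le B$. By (S2) and the Cauchy–Schwarz inequality,
$$
\mathbb Ef_0(v)^2\le CM_{\ell_0}^{-2s}+C\sum_{\ell<\ell_0}M_\ell^{-2s}\exp(-cn/M_\ell)+C\exp(-cn)\le C(\eta n)^{-2s}.
$$

*The term $f_1$.* Put $f_b=\sum_iL_ib(W_i)$. Given fold 1 and the covariates of fold 2, $f_1-f_b$ is a sum of independent centered terms. Hence (S3) and (S4) give
$$
\mathbb E\|f_1-f_b\|^2\le C\eta,\qquad \mathbb E\Big\{\int(f_1-f_b)p_j\Big\}^2\le C/n.
$$
Next, (S3) gives $f_b(v)^2\le C(n|Q(v)|)^{-1}\sum_{W_i\in Q(v)}b(W_i)^2$. Therefore
$$
\|f_b\|^2\le\frac Cn\sum_i\Lambda_ib(W_i)^2,\qquad \Big|\int f_bp_j\Big|\le\frac Cn\sum_i\Lambda_i|b(W_i)|.
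$$
The function $b$ depends only on fold 1. Taking expectations with (S4), and expanding the square in the second bound, we obtain
$$
\mathbb E\|f_b\|^2\le C\,\mathbb E\|b\|^2,\qquad \mathbb E\Big(\int f_bp_j\Big)^2\le C\,\mathbb E\|b\|_1^2+\frac Cn\mathbb E\|b\|^2. \tag{S5}
$$
Now apply (S1).

*The census adjustment.* Condition on fold 1. On a cell $\mathcal X$, the untruncated version of $\widehat g_j$ has bias $\mathbb E[b(W)\mid X\in\mathcal X,A=j]$ and variance at most $C/\{\nu\,\mathbb P(X\in\mathcal X\mid A=j)\}$. Truncation cannot increase its error. Summing over cells, and using Jensen's inequality and (S1), proves the last claim. ∎

### The auxiliary matrices

**Lemma S2.** *For $\ell_1\le\ell\le\ell_2$, we have $\mathbb E\|\widetilde G_\ell-G_\ell\|\le CJ\zeta_\ell\lambda_\ell^4$.*

*Proof.* We omit the subscript $\ell$. The definitions give $M\ge n$, $\nu^{-1}\le C\zeta^2$ and $M/\nu^2\le CJ\zeta^2$. Let $F$ be the conditional mean of $\widehat G$ given fold 3, and put $N=\widehat G-F$. Then
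$$
F_{jk}=\mathbb A_{j3}[\chi\,w_j\,\Pi_\ell p_k],\qquad |F_{jk}|\le B_1.
$$

*Step 1: the matrix $F-G$.* Without the factor $\chi$, the average defining $F_{jk}$ has mean $G_{jk}$ and variance at most $C/\nu$. Given $W_i$, the number of other points of fold 3 in its cube is a sum of independent Bernoulli variables with mean at most $Bn/M\le B$. Its exponential moment is bounded, so
$$
\mathbb P(\chi_i=0)\le C\exp(-\lambda)\le C\zeta^2.
$$
Jensen's inequality gives $\mathbb E(F_{jk}-G_{jk})^2\le C\zeta^2$. Bounding the operator norm by the Frobenius norm, we get $\mathbb E\|F-G\|\le CJ\zeta$.

*Step 2: reduction to $\|N\|_{(\ell)}$.* The matrix $F$ is feasible in (4). Thus $E=\widetilde G-F$ satisfies $\|E\|_{(\ell)}\le2\|N\|_{(\ell)}$, and its entries are bounded by $2B_1$.

Suppose $\|E\|\ge2B_1J\zeta$, and let $x,y$ be leading unit singular vectors. From $x=Ey/\|E\|$ we obtain $\|x\|_\infty\le1/(\zeta\sqrt J)$, and likewise for $y$. These vectors are feasible in the definition of $\|E\|_{(\ell)}$. In all cases, therefore,
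$$
\|\widetilde G-F\|\le2B_1J\zeta+2\|N\|_{(\ell)}.
$$

*Step 3: reduction to sign vectors.* Grothendieck's inequality states that, for any real matrix $(a_{jk})$ and unit vectors $x_j,y_k$, the sum $\sum a_{jk}\langle x_j,y_k\rangle$ is at most twice its maximum over scalars $x_j,y_k\in\{-1,1\}$. Applying it to the matrix $(N_{jk}\|x_j\|\|y_k\|)$ gives
$$
\|N\|_{(\ell)}\le2\max\big\{x^\top Ny:\ x,y\in\mathbb R^J,\ \|x\|,\|y\|\le1,\ \|x\|_\infty,\|y\|_\infty\le1/(\zeta\sqrt J)\big\}.
$$
Put $J_0=\lceil J\zeta^2\rceil$ and $J_a=\min(2^aJ_0,J)$, stopping when $J_a=J$. There are at most $C\lambda$ indices $a$. Let $\mathcal S_a$ be the vectors in $\{-1,0,1\}^J$ with exactly $J_a$ nonzero entries. Then $\log|\mathcal S_a|\le CJ_a\lambda$.

Order the entries of a feasible $x$ by decreasing absolute value. Let block 0 contain the first $J_0$ entries, and let block $a\ge1$ contain those with ranks in $(J_{a-1},J_a]$. Every entry of block $a$ is at most $(2/J_a)^{1/2}$ in absolute value. For $a\ge1$ this follows from $\|x\|\le1$. For $a=0$ it follows from $\|x\|_\infty\le\min\{1,1/(\zeta\sqrt J)\}$.

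Hence block $a$ lies in the convex hull of $(2/J_a)^{1/2}\mathcal S_a$. The same holds for $y$, so
$$
\|N\|_{(\ell)}\le4\sum_{a,a'}(J_aJ_{a'})^{-1/2}\max_{x\in\mathcal S_a,\,y\in\mathcal S_{a'}}|x^\top Ny|. \tag{S6}
$$

*Step 4: concentration.* Condition on fold 3. Fix $x\in\mathcal S_a$ and $y\in\mathcal S_{a'}$, and put $\widehat p_x=\sum_jx_j\widehat p_j$. Let $N_Q$ now count the points in $Q$ that have $\chi_i=1$ and belong to an area in the support of $x$. Then $N_Q\le\lambda$ and $\sum_QN_Q\le B\nu J_a$, and $|\widehat p_x|\le CN_QM/\nu$ on $Q$. It follows that
$$
\|\widehat p_x\|_\infty\le C\lambda M/\nu,\qquad \|\widehat p_x\|^2\le C\lambda J_aM/\nu.
$$
The variable $x^\top Ny$ is the centered version of $\sum_ky_k\mathbb A_{k4}[w_k\widehat p_x]$. Its independent summands are bounded by $C\lambda J\zeta^2$, and their total variance is at most $C\lambda J\zeta^2J_aJ_{a'}$.

Bernstein's inequality implies that the expected maximum absolute value of $m$ such sums, with summand bound $R$ and variance bound $V$, is at most $C\{\sqrt{V\log(2m)}+R\log(2m)\}$ (Boucheron et al., 2013, Chapter 2). Here $\log(2m)\le C\lambda\max(J_a,J_{a'})$. Each term of (S6) therefore has expectation at most
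$$
C\lambda J\zeta+C\lambda^2J\zeta^2\sqrt{J/J_0}\le C\lambda^2J\zeta.
$$
There are at most $C\lambda^2$ terms. Combining the four steps proves the lemma. ∎

### The bias left after projection

Define the operator $\mathsf P\phi=(\int\phi p_j)_{j\le J}$. It satisfies $\|\mathsf P\phi\|^2\le B^2J\|\phi\|^2$.

**Lemma S3.**
$$
\frac1J\mathbb E\|(I-H)\mathsf Pf_0\|^2\le C\eta^{-1-2s}n^{-2s}\big(J^{-1}+\nu^{-2s_0}\big).
$$

*Proof.* We have $G_\ell=(\mathsf P\Pi_\ell)(\mathsf P\Pi_\ell)^*$, and its trace is at most $\sum_j\|p_j\|^2\le B^2J$. Its $(r_\ell+1)$th eigenvalue is therefore at most $B^2(\ell-\ell_1+1)^2/\eta$.

The range of $H$ contains the $r_\ell$ leading right singular vectors of $\widetilde G_\ell$. Thus $\|\widetilde G_\ell(I-H)\|$ is at most the next singular value, taken to be zero if $r_\ell=J$. Weyl's inequality gives
$$
\|(I-H)\mathsf P\Pi_\ell\|^2=\|(I-H)G_\ell(I-H)\|\le\frac{B^2(\ell-\ell_1+1)^2}{\eta}+2\|\widetilde G_\ell-G_\ell\|. \tag{S7}
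$$

Every $L_i$ is a piecewise polynomial of level $\ell_0\le\ell_1$. Hence
$$
f_0=\Pi_{\ell_1}f_0+\sum_{\ell=\ell_1+1}^{\ell_2}(\Pi_\ell-\Pi_{\ell-1})\Delta+(\Delta-\Pi_{\ell_2}\Delta).
$$
The function $f_0$ depends only on fold 2, so it is independent of $H$. Lemmas S1 and S2, (S7) and Minkowski's inequality give
$$
\Big\{\frac1J\mathbb E\|(I-H)\mathsf Pf_0\|^2\Big\}^{1/2}
\le C\eta^{-s}\sum_{\ell=\ell_1}^{\ell_2}M_\ell^{-s}\Big\{\frac{\ell-\ell_1+1}{\sqrt{\eta J}}+\zeta_\ell^{1/2}\lambda_\ell^2\Big\}+CM_{\ell_2}^{-s}.
$$
The first part of the sum is at most $Cn^{-s}(\eta J)^{-1/2}$.

For the remaining terms, $M_\ell\ge n$ and $M_\ell\ge\zeta_\ell^2n\nu$ imply $M_\ell^{-s}\le n^{-s}\nu^{-s_0}\zeta_\ell^{-2s_0}$. The $\zeta_\ell$ increase geometrically to 1, and $s_0<1/4$. Hence $\sum_\ell\zeta_\ell^{1/2-2s_0}\lambda_\ell^2\le C$, which proves the lemma. ∎

### Completion of the proof

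Let $\tau^{\circ,5}$ be the statistic (2) computed on fold 5. Since $\int g_jp_j=\tau_j$,
$$
\widehat\tau^{\rm syn}-\tau^{\circ,5}=-\mathsf Pf+\Xi,\qquad D=\mathsf Pf+\mathsf Pb+\Xi'.
$$
Here $\Xi_j$ and $\Xi'_j$ are the versions of $-\mathbb A_{j5}[w_j(f+\widehat g_j-g_j)]$ and $D_j$ centered conditionally on folds 1–4. Therefore
$$
\widehat\tau^{\rm syn}+HD-\tau^{\circ,5}=-(I-H)\mathsf Pf_0+(I-H)\mathsf Pf_1+H\mathsf Pb+\Xi+H\Xi'. \tag{S8}
$$

Lemma S3 bounds the first term. By Lemma S1 and (S1), the second and third terms have expected squared norm at most $CJ(n^{-1}+\gamma_n^2)$. For the fourth term,
$$
\nu\,\mathbb E\Xi_j^2\le C\Big\{\mathbb E\|f\|^2+\mathbb E\int(\widehat g_j-g_j)^2p_j\Big\}\le C\{\eta+(\eta n)^{-2s}+K/\nu+\nu\gamma_n^2\}. \tag{S9}
$$
Given folds 1–4, $H$ is fixed and the coordinates of $\Xi'$ are independent, with variances at most $C(1+\|f\|^2)/\nu$. Since $H$ has rank at most $2\eta J$,
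$$
\frac\nu J\,\mathbb E\|H\Xi'\|^2\le C\eta(1+\mathbb E\|f\|^2).
$$
Multiplying the expected squared norm of (S8) by $\nu/J$ gives the right side of (6).

The weighted average of the five statistics $\tau_j^{\circ,5}$ is exactly $\tau_j^\circ$. Thus $(\widehat\tau_j-\tau_j^\circ)^2$ is at most the sum of the five squared errors, and (6) follows.

If $H=0$, coordinate $j$ of (S8) is $-\int f_0p_j+\int f_1p_j+\Xi_j$. Lemma S1 and (S9) then give (7). ∎

## S3 Proofs of Theorems 1 and 2

### Attainability

We first check that
$$
1-2s-2s_0\le(1-2s_0)\kappa(s). \tag{S10}
$$
For $s\le s_*$ this is an equality. For $s\ge s_*$, the function $(1-2s-2s_*)/(1-2s_*)$ equals $1/2-s$ at $s_*$ and has slope less than $-1$. Since $\kappa(s)\ge1/2-s$ for all $s$, (S10) follows.

Consequently, for $J\ge J^*$,
$$
\frac{n^{1-2s}}{J^2}+\frac{\nu^{1-2s_0}}{n^{2s}}\le\Big(\frac{J^*}J\Big)^2+\Big(\frac{J^*}J\Big)^{1-2s_0}\le2\Big(\frac{J^*}J\Big)^{1/2}. \tag{S11}
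$$
With the stated choice of $\eta$, (6) becomes
$$
\mathcal R(\widehat\tau)\le C\big\{(J^*/J)^{1/(4+4s)}+K/\nu+\nu\gamma_n^2\big\}.
$$
This proves Theorem 1(i).

For the choice $\eta=(\log n)^{-2}$ in Section 3.4, apply (6) and (S11) with $\min(s,1/2)$ in place of $s$. This leaves $J^*$ unchanged and gives $\eta^{-1-2s}\le(\log n)^4$.

If $J/n^{1-2s}\to\infty$, then $\nu n^{-2s}\to0$. Letting $\eta\to0$ slowly in (7) proves the first part of Theorem 2.

### A family of priors

Fix $a\in(0,1/2)$. Choose a smooth function $h$, compactly supported in $(0,1)^d$, with $|h|\le1$ and $\int h^2\ge1-a$. Choose it to be odd about $1/2$ in a coordinate belonging to $Z$.

Take a level with $M\ge n$ cubes, and let $h_Q$ be $h$ translated and dilated to $Q$, with unchanged height. Set
$$
\Delta=\delta\sum_Q\xi_Qh_Q,\qquad q_j=1+\sum_Q\theta_{jQ}h_Q,\qquad \delta=c_aM^{-s},
$$
where $\xi_Q\in\{-1,1\}$ and $|\theta_{jQ}|\le1/2$. For a small enough constant $c_a\in(0,1]$, these functions define laws in $\mathcal P_n^0$. The oddness of $h$ makes $X$ uniform, so all of these laws have the same census information. Below, $C_a$ may depend on $a$, while $C$ does not.

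Let $u_1,\dots,u_J$ be independent with density $\bar u^{-1}\cos^2\{\pi u/(2\bar u)\}$ on $[-\bar u,\bar u]$. This density has Fisher information $\pi^2/\bar u^2$. Given $u$, the vectors $(\xi_Q,\theta_{1Q},\dots,\theta_{JQ})$ will be independent and identically distributed over $Q$. Their law will be invariant under a change of all signs. Put
$$
\rho_j(u)=\mathbb E[\xi_Q\theta_{jQ}\mid u],\qquad \dot\rho_j=\partial\rho_j/\partial u_j,\qquad \bar\tau_j=\delta\rho_j\int h^2.
$$
Since $\tau_j=\delta(\int h^2)M^{-1}\sum_Q\xi_Q\theta_{jQ}$,
$$
n_j\mathbb E(\tau_j-\bar\tau_j)^2\le n_j\delta^2/M\le\delta^2\to0. \tag{S12}
$$
By Minkowski's inequality, it suffices to bound the Bayes risk for $\bar\tau_j$.

**Lemma S4.** *Let $\xi\in\{-1,1\}$ have mean $\mu\in[-1/2,1/2]$. Suppose we observe $y\sim N(\xi z,I)$, where $z$ is a known vector. The Fisher information about $\mu$ is at most $\|z\|^2+C\|z\|^4$. It is also at most $C\|z\|^2$.*

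*Proof.* Relative to the mixture with $\mu=0$, the density is $1+\mu x$, where $x=\tanh(z^\top y)$. Under that mixture $x$ is symmetric, so the information is
$$
\mathbb E_0\frac{x^2}{1+\mu x}=\mathbb E_0\frac{x^2}{1-\mu^2x^2}\le\mathbb E_0(x^2+x^4).
$$
For $\|z\|>1$, use $|x|\le1$. For $\|z\|\le1$, use $|x|\le|z^\top y|$ and the fact that $|z^\top y|$ is distributed as $|N(\|z\|^2,\|z\|^2)|$. ∎

Every cube has probability $1/M$ in every area. The cube memberships of the respondents are therefore independent of all prior variables. Given those memberships and $u$, the data in different cubes are independent. Hence the information about $u_j$ is the expected sum of the contributions of the cubes.

Consider a cube containing exactly one respondent, who belongs to area $j$. Sign invariance makes $\xi_Q$ uniform and gives $\mathbb E[\theta_{jQ}\mid\xi_Q,u]=\rho_j\xi_Q$. Thus $W$ is uniform on the cube, and $\xi_Q$ has conditional mean $\rho_jh_Q(W)$ given $(W,T)$. Lemma S4, with $z=(T-\frac12)\delta h_Q(W)$, bounds the information in this cube by $\dot\rho_j^2\delta^2(1+C\delta^2)/4$. There are at most $n_j$ such cubes. Let $I_j'$ be a bound, uniform in $u$, on the expected information from all other cubes.

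The van Trees inequality (Gill and Levit, 1995) states that, for a scalar parameter in a regular model and a smooth prior vanishing at its endpoints, every estimator of a differentiable function $\varphi$ has Bayes squared risk at least
$$
\frac{(\mathbb E\varphi')^2}{\mathbb E(\text{data information})+\text{prior information}}.
$$
The likelihoods below are finite Gaussian mixtures with smooth positive coefficients, so it applies. In each construction $\dot\rho_j>0$. Applying the inequality conditionally on $(u_k)_{k\ne j}$ gives, for every estimator,
$$
n_j\mathbb E(\widetilde\tau_j-\bar\tau_j)^2\ge
\frac{(1-a)^2\inf_u\dot\rho_j^2}{\frac14(1+C\delta^2)\sup_u\dot\rho_j^2+(I_j'+\pi^2/\bar u^2)/(n_j\delta^2)}. \tag{S13}
$$
To bound $I_j'$, we use the fact that revealing latent variables cannot decrease Fisher information.

### The branch $1/2-s$

Take the first level with $M\ge n/a^2$, and let $\bar u=a/\sqrt J$. Let $\omega_{kQ}$ be independent uniform signs. Define
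$$
\theta_{kQ}=\tfrac12\omega_{kQ},\qquad \mathbb E[\xi_Q\mid\omega,u]=\tfrac12\sin\Big(\sum_ku_k\omega_{kQ}\Big). \tag{S14}
$$
This law is sign invariant, and
$$
\rho_j=\tfrac14\sin u_j\prod_{k\ne j}\cos u_k,\qquad \tfrac14(1-a)\le\dot\rho_j=\tfrac14\prod_k\cos u_k\le\tfrac14.
$$
Let $N_Q$ be the number of respondents in $Q$. Two kinds of cubes contribute to $I_j'$.

First, suppose $N_Q\ge2$ and some respondent in $Q$ belongs to area $j$. Reveal all $\omega_{kQ}$. The covariates and treatments then carry no information about $u$ or $\xi_Q$. The mean in (S14) has derivative at most $1/2$ in absolute value, so Lemma S4 bounds the information by $C\delta^2N_Q$. The expected number of respondents in such cubes is at most $2n_jn/M\le2a^2n_j$.

Second, suppose no respondent in $Q$ belongs to area $j$. Reveal $\omega_{kQ}$ for $k\ne j$. The covariates and treatments are again uninformative, and the conditional mean of $\xi_Q$ is
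$$
\tfrac12\cos u_j\,\sin\Big(\sum_{k\ne j}u_k\omega_{kQ}\Big).
$$
Its derivative in $u_j$ is at most $a/(2\sqrt J)$ in absolute value. The information is therefore at most $Ca^2\delta^2N_Q/J$, and $\sum_QN_Q/J=\nu$.

We may thus take $I_j'=Ca^2n_j\delta^2$. Since $J/(n_j\delta^2)\le C_aJ^2/n^{1-2s}$, (S13) gives, for every $j$,
$$
n_j\mathbb E(\widetilde\tau_j-\bar\tau_j)^2\ge\frac{4(1-a)^4}{1+C(a^2+\delta^2)+C_a(J/n^{1/2-s})^2}. \tag{S15}
$$

### The branch $(1-4s)/(1-2s)$

Let $s\le s_*$. Take the first level with $M\ge n\nu$, and let $\bar u=1/2$. Let $\xi_Q$ be a uniform sign and set $\theta_{jQ}=u_j\xi_Q$. Then $\dot\rho_j=1$.

Cubes without a respondent from area $j$ carry no information about $u_j$. In the other cubes contributing to $I_j'$, reveal $\xi_Q$. Only the positions of respondents from area $j$ are then informative, and each contributes
$$
\int\frac{h^2}{1+u_j\xi_Qh}\le2.
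$$
The expected number of these respondents who share a cube with someone is at most $n_jn/M\le B$. We may therefore take $I_j'=2B$.

Since $1/(n_j\delta^2)\le C_an^{4s-1}J^{1-2s}$, (S13) gives, for every $j$,
$$
n_j\mathbb E(\widetilde\tau_j-\bar\tau_j)^2\ge\frac{4(1-a)^2}{1+C\delta^2+C_a\big(J/n^{(1-4s)/(1-2s)}\big)^{1-2s}}. \tag{S16}
$$

### Completion of the lower bounds

If $J\to\infty$ and $J/J^*$ is bounded, then $s<1/2$. Use (S15) for $s\ge s_*$ and (S16) for $s<s_*$. In each case a single prior gives the bound for all areas, so it bounds the average risk. With (S12), this proves $\liminf\mathcal M_n>0$. Since $V_j\to0$ uniformly on $\mathcal P_n^0$, uniform efficiency on average would force $\mathcal M_n\to0$. This proves Theorem 1(ii).

If $J/J^*\to0$, let first $n\to\infty$ and then $a\to0$. This gives $\liminf\mathcal M_n\ge4$. The direct estimator gives the matching upper bound, proving Theorem 1(iii).

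For Theorem 2, use construction (S14) with $u_k=0$ for $k\ne1$, and with $\bar u=a$ for $u_1$. The bounds on $\dot\rho_1$ still hold. Cubes without a respondent from area 1 now carry no information, and the remaining calculation is unchanged. Thus $I_1'=Ca^2n_1\delta^2$ is valid, and (S13) gives
$$
n_1\mathbb E(\widetilde\tau_1-\bar\tau_1)^2\ge\frac{4(1-a)^4}{1+C(a^2+\delta^2)+C_aJ/n^{1-2s}}.
$$
Together with (S12), this completes the proof. ∎

## S4 Proof of Corollary 1

By Lemma S1 and the choice of $\eta$, both $\mathbb E\|\widehat\Delta-\Delta\|^2$ and $\max_j\mathbb E\int(\widehat g_j-g_j)^2p_j$ tend to zero. Fold 5 is independent of these estimators. The Cauchy–Schwarz inequality therefore gives
$$
\max_j\mathbb E\big|\widehat V_j-\mathbb A_{j5}[w_j^2(\Delta-g_j)^2]\big|\to0.
$$
The last average has mean $V_j$ and variance at most $C/\nu$. This proves the first claim.

The summands in (2) are bounded, centered, independent and identically distributed. By the Berry–Esseen theorem, the law of $(n_j/V_j)^{1/2}(\tau_j^\circ-\tau_j)$ converges to $N(0,1)$ uniformly in $j$.

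By Markov's inequality, $n_j\mathbb E(\widehat\tau_j-\tau_j^\circ)^2\le\mathcal R(\widehat\tau)^{1/2}$ except in a fraction at most $\mathcal R(\widehat\tau)^{1/2}$ of the areas. Slutsky's lemma gives coverage tending to $1-\alpha$ uniformly over the other areas. The exceptional areas contribute $o(1)$ to the average. ∎

## S5 Proof of Proposition 2

Eventually $\eta J<1$, so $H=0$. By Lemma S1, (S9) and $s>1/2$, the terms $\int f_0p_j$ and $\Xi_j$ in (S8) are $o_p(n^{-1/2})$. The remaining term is
$$
\frac1n\sum_{i\in\mathcal I_2}a_i\{U_i-\Delta(W_i)\},\qquad a_i=n\int L_ip_j,\qquad |a_i|\le C\Lambda_i.
$$
Write $U_i-\Delta(W_i)=\varepsilon_i+b(W_i)+\varrho_i$. The contribution of $b$ is $o_p(n^{-1/2})$ by (S5) and (S1).

Given fold 1 and the covariates, the $\varrho_i$ are independent and centered. Their variances are at most a constant times the sum of the squared pilot errors at $W_i$. By (S4) and consistency of the bounded pilots, their contribution is also $o_p(n^{-1/2})$.

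By (S2) and $\eta=(\log n)^{-2}$, all cubes of level $\ell_0$ are usable with probability tending to one. On this event,
$$
a_i=\psi_Q(W_i)^\top\widehat\Sigma_Q^{-1}\int\psi_Qp_j,
$$
where $Q$ is the level-$\ell_0$ cube containing $W_i$.

Condition on $W_i=v$, where $v$ is a Lebesgue point of $p_j,q_1,\dots,q_J$. Since $|Q|\to0$ and $n|Q|\to\infty$, we have $\widehat\Sigma_Q-q(v)I/5\to0$ in probability. Also $\psi_Q(v)^\top\int\psi_Qp_j\to p_j(v)$, and $\|\psi_Q(v)\|\,\|\int\psi_Qp_j\|\le C$. Hence $a_i-5p_j(W_i)/q(W_i)\to0$ in probability. By (S4), the convergence also holds in mean square. It is uniform in $i$, because units within each of the finitely many areas are exchangeable.

Since the $\varepsilon_i$ are conditionally independent and centered with bounded variance, one shift gives
$$
\widehat\tau_j^{\rm syn}=\tau_j^{\circ,5}+\frac5n\sum_{i\in\mathcal I_2}\frac{p_j(W_i)}{q(W_i)}\varepsilon_i+o_p(n^{-1/2}).
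$$
Each respondent belongs to fold 2 in exactly one shift, and the five weights tend to $1/5$. Averaging over the shifts proves the proposition. ∎
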